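# Adaptive Restart Preserves Nesterov's Acceleration for Symmetric Positive Semidefinite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Pang, Toh and Yang proposed an accelerated Jacobi-type method with adaptive restart for symmetric positive semidefinite linear systems. For positive definite matrices, they bounded its objective gap after $t$ iterations by $2R^2(\log_2t)^2/t^2$, where $R$ is the radius of the initial level set, and they asked whether a better theory is possible. We prove the bound $18\|x^0-x^*\|_S^2/t^2$ for every consistent semidefinite system, where $S$ defines the proximal term. The order $t^{-2}$ is exact, and no waiting period between restarts is needed. In particular, the gradient and function restart heuristics of O'Donoghue and Candès retain the accelerated rate on convex quadratics of any dimension. We also prove a comparison that holds on each individual problem. For every system, initial point and tolerance, the restarted method needs at most an absolute constant times as many iterations as the non-restarted method to stay within the tolerance. The reverse comparison is false. Both upper bounds follow from the fact that every restart multiplies the squared preconditioned residual norm by at most $3/8$.

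## 1. Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), and let $b$ belong to its range. We study the linear system
$$Qx=b \tag{1.1}$$
through the equivalent problem
$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle. \tag{1.2}$$

Jacobi-type iterations for (1.1) are easy to parallelize, but they can be slow or divergent. Liang, Pang, Toh and Yang [9] addressed this by combining Nesterov's acceleration [4, 12] with a proximal term $\frac12\|x-y\|_S^2$, chosen so that $Q+S$ is diagonal or block diagonal. Without restarts, their method has an objective gap of at most $2\|x^0-x^*\|_S^2/(t+1)^2$ [9, Theorem 2.3]. The version that performs better in their experiments resets the momentum when the gradient test of O'Donoghue and Candès [14] holds. As in Ito, Takeda and Toh [7], each restart is followed by a prohibition period, whose length doubles every time. For positive definite $Q$, the guarantee for this version is [9, Theorem 2.5]
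$$f(x^t)-f^*\le\frac{2R^2(\log_2t)^2}{t^2},\quad t\ge2,\qquad R:=\sup\{\|x-x^*\|_S: f(x)\le f(x^0)\}. \tag{1.3}$$
This is weaker than the guarantee without restarts. It also excludes singular matrices such as graph Laplacians. Whether the restarted scheme has better theoretical properties is left open in [9].

The same difficulty appears in the wider literature on restart. O'Donoghue and Candès [14] supported their tests by a heuristic analysis of quadratics. Rigorous rates are available for other schemes, which keep the parameter sequence running after a restart [6] or estimate a growth constant [5]. For the gradient test with a full reset, Moursi, Pavlovic and Vavasis [11] proved an $O(t^{-2})$ rate for convex functions of one variable, and noted that their analysis does not extend to higher dimensions. Bao, Chen, Li and Shen [2] proved linear convergence under strong convexity, and also for the continuous-time model on convex quadratics. Their constants depend on the problem and do not yield a $t^{-2}$ bound that is uniform in $Q$. More recently, Bao, Chen, Li and Sun [3] constructed strongly convex functions on which the test never triggers. To our knowledge, a uniform $O(t^{-2})$ bound for the restart heuristics on quadratics has not been available beyond one dimension, with or without prohibition periods.

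We first prove that
$$f(x^t)-f^*\le\frac{18\,\|x^0-x^*\|_S^2}{t^2},\qquad t\ge1$$
(Theorem 2.5). Compared with (1.3), this removes the factor $(\log_2t)^2$, the assumption of positive definiteness, and the need for prohibition periods. It also replaces $R$ by the initial distance. We then go beyond worst-case bounds. If $\hat x^k$ denotes the non-restarted sequence for the same problem and initial point, then
$$f(x^t)\le\max_{N\le k\le CN}f(\hat x^k)\qquad\text{for all }N\ge1\text{ and }t\ge CN,$$
where $C$ is an absolute constant (Theorem 3.4). Thus restarting never costs more than a constant factor in iterations, while it can save an arbitrarily large factor. The proof of (1.3) does not use the restart test. Our proofs depend on it, and we show that a logarithmic loss is unavoidable if the test is ignored.

Section 2 describes the method and proves the $O(t^{-2})$ bound. Section 3 proves the comparison theorem. Section 4 applies the results to Jacobi-type methods and gives three examples on sharpness. Section 5 concludes.

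**Notation.** For an SPSD matrix $A$, we write $\|x\|_A^2=\langle x,Ax\rangle$. We fix any solution $x^*$ of (1.1) and put $f^*=f(x^*)$. A constant is *absolute* if it depends on no problem data, index or parameter. We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C>0$, and $a\asymp a'$ if $a\lesssim a'\lesssim a$. Finally, $a_+=\max\{a,0\}$.

## 2. The accelerated method with adaptive restart

Let $S$ be SPSD and put $J:=Q+S$. The basic step maps $y$ to a minimizer of $f(x)+\frac12\|x-y\|_S^2$. We assume that $J$ is positive definite, so the minimizer is $y+J^{-1}(b-Qy)$. This loses no generality for bounds on the objective. Indeed, components in $\ker J=\ker Q\cap\ker S$ do not affect $f$, $\|\cdot\|_S$ or the tests below, so all points can be projected onto the range of $J$.

The momentum parameters are
$$\alpha_0=0,\qquad\alpha_{k+1}=\frac{1+\sqrt{1+4\alpha_k^2}}2\quad(k\ge0),\qquad\beta_k=\frac{\alpha_k-1}{\alpha_{k+1}}\quad(k\ge1).$$

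**Algorithm 2.1** (accelerated method with adaptive restart). Choose $x^0=y^1$ and set $k=1$. For $t=1,2,\dots$:

1. Compute $\tilde x^t=y^t+J^{-1}(b-Qy^t)$.
2. Decide whether to restart. Any rule may be used, provided that a restart is made only if
$$\langle Qy^t-b,\tilde x^t-x^{t-1}\rangle\ge0\qquad\text{or}\qquad f(\tilde x^t)\ge f(x^{t-1}). \tag{2.1}$$
3. If a restart is made, set $x^t=y^{t+1}=x^{t-1}$ and $k=1$.
4. Otherwise, set $x^t=\tilde x^t$ and $y^{t+1}=x^t+\beta_k(x^t-x^{t-1})$, and increase $k$ by one.

The counter $t$ includes the discarded steps. The two conditions in (2.1) are the gradient and function tests of [14]. The restarted method of [9] is the following special case. Given $K_0\ge2$, it makes restart number $j+1$ when the gradient test holds and more than $2^jK_0$ iterations have passed since the previous restart, or since the start if $j=0$. The rule that never restarts gives the sequence $\hat x^t$.

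### 2.1. Residual polynomials

We begin with some elementary properties of the parameters.

**Lemma 2.1.** *Let $\pi_k:=\alpha_{k-1}^2\alpha_k$. For $k\ge1$, the following statements hold.*

1. $\frac12<\alpha_{k+1}-\alpha_k\le\frac58$ *and* $\frac{k+1}2\le\alpha_k\le k$.
2. $0=\beta_1\le\beta_k<\beta_{k+1}<1$ *and* $\frac3{2\alpha_{k+1}}\le1-\beta_k\le\frac4k$.
3. $\beta_k=\pi_k/\pi_{k+1}$, *and* $k^3/8\le\pi_k\le k^3$ *if* $k\ge2$.

*Proof.* We have $\alpha_1=1$ and
$$a_k:=\alpha_{k+1}-\alpha_k=\frac12+\frac1{4\big(\alpha_k+\sqrt{\alpha_k^2+1/4}\big)}.$$
Thus $a_k$ decreases and lies in $(\frac12,\frac58]$, which gives the first statement. The second follows from $1-\beta_k=(1+a_k)/\alpha_{k+1}$. The third follows from the first and the identity $\alpha_k(\alpha_k-1)=\alpha_{k-1}^2$. ∎

Choose a $J$-orthonormal basis $v_1,\dots,v_n$ with $Qv_i=\lambda_iJv_i$. Since $Q$ and $S$ are SPSD, we have $\lambda_i\in[0,1]$. Define the squared residual norm $G(x):=\|Qx-b\|_{J^{-1}}^2$. If $x-x^*=\sum_i\zeta_iv_i$, then
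$$2(f(x)-f^*)=\sum_i\lambda_i\zeta_i^2,\qquad G(x)=\sum_i\lambda_i^2\zeta_i^2,\qquad\|x-x^*\|_S^2=\sum_i(1-\lambda_i)\zeta_i^2. \tag{2.2}$$
We call the $\zeta_i$ the coordinates of $x$, and write $\xi_i$ for the coordinates of $x^0$.

Define polynomials in $\lambda$ by $p_0=q_1=\delta_1=1$ and, for $k\ge1$,
$$p_k=(1-\lambda)q_k,\qquad q_{k+1}=p_k+\beta_k(p_k-p_{k-1}),\qquad\delta_{k+1}=q_{k+1}+\beta_k\delta_k.$$
If no restart is made, then $x^k$ and $y^k$ have coordinates $p_k(\lambda_i)\xi_i$ and $q_k(\lambda_i)\xi_i$. By induction,
$$p_{k-1}-p_k=\lambda\delta_k,\qquad q_{k+1}=p_k-\lambda\beta_k\delta_k,\qquad\delta_{k+1}=p_k+(1-\lambda)\beta_k\delta_k. \tag{2.3}$$

The next lemma applies the argument of Beck and Teboulle [4] to a scalar problem, with a free comparison point.

**Lemma 2.2.** *For $k\ge1$ and $\lambda\in[0,1]$,*
$$p_k^2\le\frac{1-\lambda}{1+\lambda(k+1)^2/4},\qquad|\delta_k|\le k,\qquad p_k\ge1-\lambda k^2.$$

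*Proof.* By continuity, we may assume that $0<\lambda<1$. Put $\kappa=\lambda/(1-\lambda)$, $z_0=1$ and $z_k=\alpha_kp_k-(\alpha_k-1)p_{k-1}$. The recurrence gives
$$z_{k-1}=\alpha_kq_k-(\alpha_k-1)p_{k-1}=z_k+\kappa\alpha_kp_k.$$
For any $v\in\mathbb R$, the inequalities $2p_kp_{k-1}\le p_k^2+p_{k-1}^2$ and $2p_kv\le p_k^2+v^2$ yield
$$\begin{aligned}(z_{k-1}-v)^2-(z_k-v)^2&=\kappa^2\alpha_k^2p_k^2+2\kappa\alpha_kp_k(z_k-v)\\&\ge\kappa^2\alpha_k^2p_k^2+\kappa\alpha_k^2(p_k^2-v^2)-\kappa\alpha_{k-1}^2(p_{k-1}^2-v^2).\end{aligned}$$
Summing over the first $k$ steps and dropping nonnegative terms, we obtain
$$(1-v)^2\ge\kappa\alpha_k^2\big((1+\kappa)p_k^2-v^2\big).$$
The choice $v=1/(1+\kappa\alpha_k^2)$ gives $p_k^2\le(1-\lambda)/(1+\kappa\alpha_k^2)$. This implies the first claim, because $\kappa\ge\lambda$ and $\alpha_k\ge(k+1)/2$.

In particular, $|p_k|\le1$. By (2.3), $|\delta_{k+1}|\le1+|\delta_k|$ and $p_k=1-\lambda\sum_{j=1}^k\delta_j$. The other two claims follow. ∎

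### 2.2. The effect of a restart

The polynomial $q_k$ describes the gradient and $\delta_k$ describes the step, so the gradient test is a sign condition on a weighted sum of the products $q_k\delta_k$. We look for an energy that contains this product. Put $\Delta_k:=\delta_k(0)$, so that
$$\Delta_1=\Delta_2=1,\qquad\Delta_{k+1}=1+\beta_k\Delta_k\ge1.$$
The energy below resembles the Lyapunov functions used for Nesterov's differential equation [1, 15]. Here it is applied to the normalized step $\delta_k/\Delta_k$ in place of the error.

**Lemma 2.3.** *For $k\ge1$ and $\lambda\in[0,1]$,*
$$\max\{p_{k-1}^2,p_k^2\}\le\frac38+\frac4{3\Delta_k}\min\Big\{q_k\delta_k,\ \frac{p_{k-1}+p_k}2\,\delta_k\Big\}.$$

*Proof.* For $k=1$, the left side equals $1$ and the right side is at least $\frac38+\frac23$. It remains to treat $k\ge2$, and by continuity we may assume that $\lambda<1$.

We first bound the growth of $\Delta_k$. We claim that $\Delta_k\ge\frac49\alpha_{k+1}$. This holds for $k=1$. If it holds for $k$, then Lemma 2.1 gives
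$$\Delta_{k+1}\ge1+\tfrac49(\alpha_k-1)=\tfrac49\big(\alpha_k+\tfrac54\big)\ge\tfrac49\alpha_{k+2},$$
which proves the claim. Consequently,
$$\Delta_{k+1}-\Delta_k=1-(1-\beta_k)\Delta_k\le1-\tfrac32\cdot\tfrac49=\tfrac13. \tag{2.4}$$

Next, put $\kappa=\lambda/(1-\lambda)$, $\psi_k=\delta_k/\Delta_k$, and
$$g_k(z)=\tfrac13z^2+\tfrac23(z-\psi_k)^2,\qquad E_k=g_k(q_k)+\kappa\delta_k^2.$$
We show that $E_k$ is nonincreasing. By (2.3) and the definition of $\delta_{k+1}$,
$$q_k=q_{k+1}+\kappa\delta_{k+1},\qquad q_{k+1}=\delta_{k+1}-(\Delta_{k+1}-1)\psi_k.$$
The second identity gives
$$q_{k+1}-\psi_k=\Delta_{k+1}(\psi_{k+1}-\psi_k),\qquad q_{k+1}-\psi_{k+1}=(\Delta_{k+1}-1)(\psi_{k+1}-\psi_k),$$
and hence $g_{k+1}(q_{k+1})\le g_k(q_{k+1})$. It also gives
$$g_k'(q_{k+1})=2\delta_{k+1}-2\big(\Delta_{k+1}-\tfrac13\big)\psi_k.$$
By (2.4), $0\le\Delta_{k+1}-\frac13\le\Delta_k$. The convexity of $g_k$ therefore implies
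$$\begin{aligned}g_k(q_k)&\ge g_k(q_{k+1})+2\kappa\delta_{k+1}^2-2\kappa\big(\Delta_{k+1}-\tfrac13\big)\psi_k\delta_{k+1}\\&\ge g_{k+1}(q_{k+1})+\kappa\delta_{k+1}^2-\kappa\big(\Delta_{k+1}-\tfrac13\big)^2\psi_k^2\\&\ge E_{k+1}-\kappa\delta_k^2.\end{aligned}$$
Thus $E_{k+1}\le E_k$.

Since $q_2=\delta_2=\psi_2=1-\lambda$, we have $E_2=(1-\lambda)(1+2\lambda)/3\le\frac38$. Moreover, $g_k(q_k)=q_k^2-\frac43q_k\psi_k+\frac23\psi_k^2$. Hence
$$q_k^2+\kappa\delta_k^2\le\frac38+\frac4{3\Delta_k}q_k\delta_k,\qquad k\ge2. \tag{2.5}$$
Finally, $p_{k-1}=(1-\lambda)q_k+\lambda\delta_k$ and $p_k=(1-\lambda)q_k$. By convexity of the square,
$$\max\{p_{k-1}^2,p_k^2\}\le(1-\lambda)q_k^2+\lambda\delta_k^2=(1-\lambda)(q_k^2+\kappa\delta_k^2).$$
Dropping the factor $1-\lambda$ and using (2.5) gives the first of the two required bounds. Keeping this factor gives the upper bound $\frac38+\frac4{3\Delta_k}p_k\delta_k$. The second bound follows, because
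$$p_k\delta_k\le p_k\delta_k+\tfrac\lambda2\delta_k^2=\tfrac12(p_{k-1}+p_k)\delta_k.\qquad∎$$

It follows that a restart can occur only after a fixed amount of progress, whatever the spectrum of $J^{-1}Q$.

**Lemma 2.4.** *Suppose that Algorithm 2.1 restarts at iteration $t$. Let $t'$ be the previous restart iteration, or $0$ if there is none. Then*
$$G(x^t)\le\tfrac38\,G(x^{t'}).$$

*Proof.* Put $k=t-t'$, and let $\zeta_i$ be the coordinates of $x^{t'}$. The coordinates of $y^t$, $\tilde x^t$ and $x^t=x^{t-1}$ are $q_k(\lambda_i)\zeta_i$, $p_k(\lambda_i)\zeta_i$ and $p_{k-1}(\lambda_i)\zeta_i$, respectively. By (2.2) and (2.3), the two conditions in (2.1) read
$$\sum_i\lambda_i^2\zeta_i^2\,(q_k\delta_k)(\lambda_i)\le0,\qquad\sum_i\lambda_i^2\zeta_i^2\,\big((p_{k-1}+p_k)\delta_k\big)(\lambda_i)\le0.$$
At least one of them holds. Multiply the corresponding bound of Lemma 2.3 at $\lambda_i$ by $\lambda_i^2\zeta_i^2$, and sum over $i$. ∎

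### 2.3. Convergence properties

Fix $t\ge1$ with $f(x^t)>f^*$. Let $t_1<\dots<t_\ell$ be the restart iterations strictly before $t$, and put $t_0=0$. They divide the run into $\ell+1$ epochs. Put $L_j=t_{j+1}-t_j$ for $j<\ell$. Put $L_\ell=t-t_\ell$ if iteration $t$ is a restart, and $L_\ell=t-t_\ell+1$ otherwise. Epoch $j$ then contains exactly $L_j-1$ accepted steps.

If some $L_j$ were $1$, Lemma 2.4 would give $G(x^{t_j})=0$, and all later iterates would solve (1.1). Hence
$$L_j\ge2\quad(0\le j\le\ell),\qquad\sum_{j=0}^\ell L_j\ge t. \tag{2.6}$$
Define
$$P_j=\prod_{j'=0}^jp_{L_{j'}-1},\qquad G_j=\sum_i\lambda_i^2P_j(\lambda_i)^2\xi_i^2,\qquad F=\sum_i\lambda_iP_\ell(\lambda_i)^2\xi_i^2.$$
Then $F=2(f(x^t)-f^*)$ and $G_\ell=G(x^t)$. Apply Lemma 2.4 to epochs $j+1,\dots,\ell-1$, and the bound $|p_k|\le1$ to the last epoch. This gives
$$G_\ell\le(3/8)^{\ell-1-j}\,G_j,\qquad0\le j\le\ell-1. \tag{2.7}$$

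One long epoch makes the objective gap small, whereas our bounds on the residual use two long epochs. To keep track of such pairs, put
$$\bar m_j=\max\{L_0,\dots,L_j\},\qquad m_j=\min\{L_j,\bar m_{j-1}\}\quad(j\ge1).$$
The pair $(m_j,\bar m_j)$ is a rearrangement of $(L_j,\bar m_{j-1})$. By induction,
$$(m_1,\dots,m_j,\bar m_j)\text{ is a rearrangement of }(L_0,\dots,L_j). \tag{2.8}$$
We can now prove the first main result.

**Theorem 2.5.** *Let $Q$ and $S$ be SPSD, let $b$ lie in the range of $Q$, and let $x^*$ be any solution of (1.1). Let $\{x^t\}$ be generated by Algorithm 2.1. Then, for all $t\ge1$,*
$$f(x^t)-f^*\le\frac{2\min\{\ell+1,9\}\,\|x^0-x^*\|_S^2}{t^2}\le\frac{18\,\|x^0-x^*\|_S^2}{t^2},$$
*where $\ell$ is the number of restarts before iteration $t$.*

*Proof.* We may assume that $F>0$. Put
$$D=\|x^0-x^*\|_S^2,\qquad Z=\sum_iP_\ell(\lambda_i)^2\xi_i^2,\qquad A=\sum_{j=0}^\ell L_j^2,\qquad B_j=\sum_{0\le j'<j''\le j}L_{j'}^2L_{j''}^2.$$
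By Lemma 2.2 and (2.6),
$$P_j(\lambda)^2\prod_{j'=0}^j\big(1+\lambda L_{j'}^2/4\big)\le1-\lambda.$$
Expand the product, evaluate at $\lambda_i$, multiply by $\xi_i^2$ and sum over $i$. Keeping the terms of degree at most one, and then those of degree two, gives
$$Z+\tfrac14AF\le D,\qquad B_jG_j\le16D. \tag{2.9}$$
Let $T^2=4D/F$ and $\theta=A/T^2$. The theorem is equivalent to $t^2\le\min\{\ell+1,9\}\,T^2$. By (2.9), we have $\theta\le1$ and $Z\le(1-\theta)D$. The Cauchy–Schwarz inequality and (2.6) give
$$t^2\le(\ell+1)A\le(\ell+1)T^2.$$

It remains to show that $t^2\le9T^2$, and we may assume that $\ell\ge3$. The Cauchy–Schwarz inequality also gives $F^2\le ZG_\ell$. Put $\rho=(3/8)^{1/4}$. Using (2.7) and (2.9), we obtain
$$B_j\le(1-\theta)\,\rho^{4(\ell-1-j)}\,T^4,\qquad1\le j\le\ell-1.$$
Let $V_j=m_1^2+\dots+m_j^2$. By (2.8),
$$B_j=\bar m_j^2V_j+\frac12\Big(V_j^2-\sum_{j'=1}^jm_{j'}^4\Big)\ge\frac12V_j^2.$$
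Therefore
$$V_j\le\sqrt{2(1-\theta)}\,\rho^{2(\ell-1-j)}\,T^2,\qquad1\le j\le\ell-1. \tag{2.10}$$

Define weights $\omega_j=\rho^{-(\ell-1-j)}$ for $1\le j\le\ell-1$, and $\omega_\ell=1$. Summation by parts, (2.8) and (2.10) give
$$\begin{aligned}\bar m_\ell^2+\sum_{j=1}^\ell\omega_jm_j^2&=A+\sum_{j=1}^{\ell-2}(\omega_j-\omega_{j+1})V_j\\&\le T^2\Big(\theta+\sqrt{2(1-\theta)}\,(1-\rho)\sum_{\nu\ge1}\rho^\nu\Big)\\&=T^2\big(\theta+\rho\sqrt{2(1-\theta)}\big)\le T^2\Big(1+\frac{\rho^2}2\Big).\end{aligned}$$
By (2.6) and (2.8), $t\le\bar m_\ell+\sum_{j=1}^\ell m_j$. A last application of the Cauchy–Schwarz inequality yields
$$t^2\le\Big(1+\sum_{j=1}^\ell\frac1{\omega_j}\Big)\Big(\bar m_\ell^2+\sum_{j=1}^\ell\omega_jm_j^2\Big)\le\Big(2+\frac1{1-\rho}\Big)\Big(1+\frac{\rho^2}2\Big)T^2.$$
Since $\rho<0.79$, the right side is less than $9T^2$. ∎

With the doubling periods of [9], we have $\ell+1\le\log_2t$ for $t\ge2$. Since $\|x^0-x^*\|_S\le R$, Theorem 2.5 implies (1.3) at every iteration. The gain from replacing $R$ can itself be arbitrarily large. For $J=I$, $Q=\operatorname{diag}(\frac12,\epsilon)$ and $x^0-x^*=(1,0)^T$, we have $\|x^0-x^*\|_S^2=\frac12$ but $R^2\ge(1-\epsilon)/(2\epsilon)$.

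**Remark 2.6.** The variant in [11] keeps the trial point at a restart, setting $x^t=y^{t+1}=\tilde x^t$. Lemma 2.4 remains valid for it, because Lemma 2.3 also bounds $p_k^2$. If $L_j$ again denotes one plus the number of accepted steps in epoch $j$, then (2.6) and (2.7) are unchanged. Hence Theorem 2.5 and the theorems of the next section hold for this variant as well.

## 3. A comparison with the non-restarted method

On a given problem, the non-restarted method may converge much faster than $t^{-2}$. Theorem 2.5 does not exclude that restarting destroys this faster convergence. To exclude it, we compare both methods with the function
$$\varphi_\tau(\lambda):=\frac{(1-\lambda)^\tau}{(1+\lambda\tau^2)^{3/2}},\qquad\tau>0,\quad\lambda\in[0,1],$$
which is nonincreasing in $\tau$.

### 3.1. Two-sided estimates

Residual polynomials of Nesterov's method were studied by Neubauer [13] and Kindermann [8]. Kindermann factored out $(1-\lambda)^{(k+1)/2}$ and identified the remaining factor as a normalized Gegenbauer polynomial when the momentum is $(k-1)/(k+\beta)$. We use his factorization. The parameters considered here do not give a known classical family, so we estimate the remaining factor directly. For this we use a Turán determinant, a standard tool for recurrences whose coefficients have bounded variation [10]. The exponent $3/2$ agrees with the Bessel asymptotics of the continuous model [15].

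For $0<\lambda<1$ and $k\ge1$, put
$$s=\sqrt\lambda,\qquad r=\sqrt{1-\lambda},\qquad u_k=\frac{p_k}{r^{k+1}},\qquad d_k=\frac{s\,\delta_k}{r^k},\qquad h_k=u_k^2+d_k^2.$$
Then $u_1=1$, and (2.3) shows that $X_k=(u_k,d_k)^T$ satisfies
$$X_{k+1}=\Gamma_kX_k,\qquad\Gamma_k=\begin{pmatrix}r&-s\\s&r\end{pmatrix}\begin{pmatrix}1&0\\0&\beta_k\end{pmatrix}. \tag{3.1}$$

**Lemma 3.1.** *Let $0<\lambda<1$. Then $|u_k|\le1$ for $k\ge1$, and*
$$h_k\asymp(1+\lambda k^2)^{-3/2},\qquad k\ge2.$$

*Proof.* The first factor of $\Gamma_k$ is a rotation, so $h_{k+1}=u_k^2+\beta_k^2d_k^2$. Hence $h_2=1$ and
$$\beta_k^2h_k\le h_{k+1}\le h_k,\qquad k\ge2.$$
In particular, $|u_k|\le1$.

Put $k_0=\lceil8/s\rceil$ and $k_1=\max\{2,\lfloor1/(2s)\rfloor\}$. Then $1/(4s)\le k_1\le k_0\le9/s$. Either $k_1=2$, or Lemma 2.2 gives $u_{k_1}\ge p_{k_1}\ge\frac34$. In both cases $h_{k_1}\ge\frac9{16}$. For $2\le k\le k_0$, Lemma 2.1 now gives
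$$1\ge h_k\ge h_{k_0}\ge(\pi_{k_1}/\pi_{k_0})^2h_{k_1}\gtrsim1.$$
This proves the lemma in that range.

For $k\ge k_0$, put $\epsilon_k=(1-\beta_k)/s$. This sequence decreases and lies in $(0,\frac12]$. In particular, $\beta_k\ge\frac12$. For $X=(u,d)^T$, define
$$H_k(X):=\frac1s\det[X,\Gamma_kX]=u^2+\beta_kd^2-r\epsilon_kud.$$
Then $\frac14\|X\|^2\le H_k(X)\le\frac54\|X\|^2$. Since $\det\Gamma_k=\beta_k$, we have $H_k(\Gamma_kX)=\beta_kH_k(X)$, and therefore
$$\pi_{k+1}H_k(X_{k+1})=\pi_kH_k(X_k).$$
With $\eta_k=\epsilon_k-\epsilon_{k+1}$, we also have
$$|H_{k+1}(X)-H_k(X)|=\eta_k|d(sd+ru)|\le\eta_k\|X\|^2\le4\eta_k\min\{H_k(X),H_{k+1}(X)\}.$$
Thus the ratio of $\pi_{k+1}H_{k+1}(X_{k+1})$ to $\pi_kH_k(X_k)$ lies in $[e^{-4\eta_k},e^{4\eta_k}]$. Since $\sum_{k\ge k_0}\eta_k\le\frac12$, we conclude that
$$\pi_kh_k\asymp\pi_{k_0}h_{k_0}\asymp s^{-3},\qquad k\ge k_0. \tag{3.2}$$
As $\pi_k\asymp k^3$ and $sk\ge8$, this proves the lemma for $k\ge k_0$. ∎

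The polynomial $p_k$ has zeros, so a lower bound requires averaging over $k$. For the comparison theorem, we also need bounds with no multiplicative constant in front of $\varphi$.

**Lemma 3.2.** *There are absolute constants $c_0,C_0>0$ and an absolute integer $M\ge2$ such that, for all $\lambda\in[0,1]$ and all integers $k,N\ge1$,*
$$p_k(\lambda)^2\le\varphi_{c_0(k+1)}(\lambda), \tag{3.3}$$
$$\frac1{(M-1)N}\sum_{j=N}^{MN-1}p_j(\lambda)^2\ge\varphi_{C_0N}(\lambda). \tag{3.4}$$

*Proof.* By continuity, we may assume that $0<\lambda<1$.

We first prove (3.3). Put $w=\lambda(k+1)^2$. By Lemmas 2.2 and 3.1, there is an absolute constant $B\ge1$ such that
$$p_k^2\le(1-\lambda)^{k+1},\qquad p_k^2\le\frac1{1+w/4},\qquad p_k^2\le(1-\lambda)^{k+1}\Big(\frac B{1+w}\Big)^{3/2}.$$
Take $c_0=(28B)^{-1/2}$. If $w\ge2B$, then $B(1+c_0^2w)\le1+w$, and the third bound gives (3.3). If $w<2B$, then $c_0^2w\le1$, and so
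$$(1+c_0^2w)^3\le1+7c_0^2w\le1+w/4.$$
Since $c_0\le\frac12$, the geometric mean of the first two bounds gives (3.3).

We turn to (3.4). For $k\ge2$, put $Y_k=\pi_ku_{k-1}d_k$. By (3.1), we have $u_{k-1}=ru_k+sd_k$ and $d_{k+1}=su_k+r\beta_kd_k$. Hence
$$|Y_k|\le\pi_kh_k,\qquad Y_{k+1}-Y_k=s\,\pi_{k+1}(u_k^2-\beta_kd_k^2).$$
For an integer $K\ge9/s$, it follows from (3.2) and $\beta_k\ge\frac12$ that
$$2\sum_{k=K}^{2K-1}\pi_{k+1}u_k^2=\sum_{k=K}^{2K-1}\pi_{k+1}(u_k^2+\beta_kd_k^2)+\frac{Y_{2K}-Y_K}s\ge\frac{c'K}{s^3}-\frac{C'}{s^4},$$
with absolute constants $c',C'>0$. In this sum, $\pi_{k+1}\le8K^3$. Thus there is an absolute integer $M_0\ge9$ such that
$$\sum_{k=K}^{2K-1}u_k^2\gtrsim K(Ks)^{-3}\qquad\text{whenever }Ks\ge M_0. \tag{3.5}$$

Put $M=8M_0$ and now let $w=\lambda N^2$. Let $U$ be the average of $u_k^2$ over $N\le k<MN$. If $Ns\ge\frac14$, we apply (3.5) with $K=4M_0N$. If $Ns<\frac14$, Lemma 2.2 gives $u_k\ge\frac34$ for $N\le k<2N$. In both cases,
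$$U\ge c''(1+w)^{-3/2} \tag{3.6}$$
with an absolute constant $c''>0$. In addition, $u_k^2\ge p_k^2\ge2p_k-1\ge1-2\lambda k^2$, so $U\ge1-2M^2w$.

Choose $C_0\ge2M$ with $c''\big(C_0^2/(1+4M^2)\big)^{3/2}\ge1$. If $w\le1/(4M^2)$, then
$$U\ge1-2M^2w\ge(1+4M^2w)^{-1}\ge(1+C_0^2w)^{-3/2}.$$
If $w>1/(4M^2)$, then $(1+C_0^2w)/(1+w)\ge C_0^2/(1+4M^2)$, and (3.6) gives the same lower bound on $U$. Finally, $p_k^2\ge(1-\lambda)^{C_0N}u_k^2$ for $k<MN$. This proves (3.4). ∎

### 3.2. Convergence on a fixed problem

We next extend the upper bound (3.3) to restarted runs. The extension concerns sums over the spectrum, because the tests (2.1) control only such sums.

**Theorem 3.3.** *There is an absolute constant $c_1>0$ such that every sequence generated by Algorithm 2.1 satisfies, for all $t\ge1$,*
$$f(x^t)-f^*\le\frac12\sum_i\lambda_i\varphi_{c_1t}(\lambda_i)\xi_i^2,\qquad G(x^t)\le\sum_i\lambda_i^2\varphi_{c_1t}(\lambda_i)\xi_i^2.$$

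*Proof.* We may assume that $f(x^t)>f^*$, and we use the notation of Section 2.3. Put
$$\gamma=(3/8)^{1/6},\qquad c_1=c_0(1-\gamma)/4,\qquad\tau=c_1t.$$
Since $\gamma>\frac34$, we have $\tau\le c_0t/16$. If some $L_j\ge t/16$, then (3.3) gives $P_\ell^2\le p_{L_j-1}^2\le\varphi_\tau$, and both claims follow.

Suppose now that $L_j<t/16$ for all $j$. Let $j_0$ be the first index with $L_0+\dots+L_{j_0}\ge t/2$. This sum is less than $9t/16$, so (2.6) gives
$$\sum_{j=j_0+1}^{\ell-2}L_j>\frac{5t}{16}.$$
Since $m_j=L_j-(\bar m_j-\bar m_{j-1})$ and $\bar m_{\ell-2}<t/16$, it follows that $\sum_{j=j_0+1}^{\ell-2}m_j>t/4$. Comparing with a geometric series, we find an index $j$ with $j_0<j\le\ell-2$ and
$$m_j\ge(1-\gamma)\gamma^\nu\,t/4,\qquad\nu:=\ell-2-j.$$
Equivalently, $c_0m_j\ge\gamma^\nu\tau$.

At least two of the numbers $L_0,\dots,L_j$ are at least $m_j$, and $L_0+\dots+L_j\ge t/2$. Applying (3.3) to each factor of $P_j$ gives
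$$P_j^2\le\frac{(1-\lambda)^{c_0t/2}}{(1+\lambda c_0^2m_j^2)^3}\le\gamma^{-6\nu}\frac{(1-\lambda)^\tau}{(1+\lambda\tau^2)^3}.$$
By (2.7), $G_\ell\le\frac38\gamma^{6\nu}G_j$. With $w_i=\lambda_i\tau^2$, we obtain
$$G_\ell\le\frac38\sum_i\frac{\lambda_i^2(1-\lambda_i)^\tau}{(1+w_i)^3}\,\xi_i^2. \tag{3.7}$$
This proves the second claim.

For the first claim, note that $1\le(1-\frac83w_i)_++\frac83w_i$. Also, (3.3) and (2.6) imply $P_\ell^2\le(1-\lambda)^\tau$. Together with (3.7), these facts give
$$\begin{aligned}F&\le\sum_i\lambda_i(1-\lambda_i)^\tau\big(1-\tfrac83w_i\big)_+\xi_i^2+\tfrac83\tau^2G_\ell\\&\le\sum_i\lambda_i(1-\lambda_i)^\tau\Big[\big(1-\tfrac83w_i\big)_++\frac{w_i}{(1+w_i)^3}\Big]\xi_i^2.\end{aligned}$$
If $w_i\le\frac38$, the bracket is at most $1-\frac53w_i\le1-\frac32w_i\le(1+w_i)^{-3/2}$. If $w_i>\frac38$, it is at most $(1+w_i)^{-2}\le(1+w_i)^{-3/2}$. This proves the first claim. ∎

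Suppose that $Q\ne0$, and let $\lambda_+$ be the smallest positive eigenvalue of $J^{-1}Q$. Theorem 3.3 implies
$$f(x^t)-f^*\lesssim\frac{(1-\lambda_+)^{c_1t}}{\sqrt{\lambda_+}\;t^3}\,\|x^0-x^*\|_J^2.$$
The coordinates with $\lambda_i=0$ never change. Hence, even for singular $Q$, the iterates converge R-linearly to the solution closest to $x^0$ in the $J$-norm.

We now state the second main result. For $\varepsilon>0$, let
$$\mathcal N(\varepsilon):=\min\{N\ge1: f(x^t)-f^*\le\varepsilon\text{ for all }t\ge N\},$$
and define $\widehat{\mathcal N}(\varepsilon)$ in the same way for $\{\hat x^t\}$. Both numbers are finite by Theorem 2.5.

**Theorem 3.4.** *There is an absolute integer $C$ with the following property. Let $\{x^t\}$ be generated by Algorithm 2.1, and let $\{\hat x^k\}$ be the non-restarted sequence with the same $Q$, $b$, $S$ and $x^0$. Then, for all integers $N\ge1$ and $t\ge CN$,*
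$$f(x^t)\le\max_{N\le k\le CN}f(\hat x^k),\qquad G(x^t)\le\max_{N\le k\le CN}G(\hat x^k).$$
*In particular, $\mathcal N(\varepsilon)\le C\,\widehat{\mathcal N}(\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* Choose an integer $C\ge\max\{M,C_0/c_1\}$. For $t\ge CN$, we have $\varphi_{c_1t}\le\varphi_{C_0N}$. Theorem 3.3, (3.4) and (2.2) give
$$f(x^t)-f^*\le\frac12\sum_i\lambda_i\varphi_{C_0N}(\lambda_i)\xi_i^2\le\frac1{(M-1)N}\sum_{k=N}^{MN-1}\big(f(\hat x^k)-f^*\big).$$
An average is at most the maximum, so the first inequality follows. The second is proved in the same way, with the weights $\lambda_i^2\xi_i^2$. For the last statement, take $N=\widehat{\mathcal N}(\varepsilon)$. ∎

The maximum over a range of indices accounts for the oscillation of the non-restarted method, which can pass through a solution at one iteration and leave it at the next.

## 4. Jacobi-type methods and examples

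### 4.1. The parallel Jacobi-type method

Suppose that $Q$ has no zero row. The diagonal choice of [9] is $J_{ii}=\sum_j|Q_{ij}|$. Then $J$ is positive definite. The matrix $S=J-Q$ is symmetric and diagonally dominant with nonnegative diagonal, so it is SPSD. All our results therefore apply to the parallel restarted method of [9], including its use on the singular Laplacian systems tested there. They apply equally to the block-diagonal choice in [9].

On a distributed machine, the gradient test requires a global inner product. Since Algorithm 2.1 never requires a restart, the test may be evaluated on any subset of the iterations without changing any of the bounds.

### 4.2. Sharpness

All three examples use the scalar problem
$$Q=\lambda\in(0,1),\qquad S=1-\lambda,\qquad b=0,\qquad x^0=1.$$
Here $f(x)-f^*=\lambda x^2/2$ and $\|x^0-x^*\|_S\le1$. Suppose that the epochs up to iteration $t$ contain $n_0,n_1,\dots$ accepted steps, and that $\lambda\sum_jn_j^2\le\frac12$. By Lemma 2.2, $x^t\ge\prod_j(1-\lambda n_j^2)\ge\frac12$. Hence, whatever the restart times,
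$$f(x^t)-f^*\ge\lambda/8. \tag{4.1}$$

**Example 4.1 (the order is exact).** Given $t$, take $\lambda=1/(2t^2)$. Since $\sum_jn_j\le t$, (4.1) gives $f(x^t)-f^*\ge1/(16t^2)$ for every restart rule. Thus Theorem 2.5 is sharp up to its constant.

**Example 4.2 (the test cannot be ignored).** Keep the doubling prohibition periods, but allow restarts that violate (2.1). Given $\ell\ge1$, put $L=2^\ell K_0$ and restart at iterations $L,2L,\dots,\ell L$. All prohibition periods are respected. For $t=\ell L$ and $\lambda=1/(2\ell L^2)$, (4.1) gives
$$f(x^t)-f^*\ge\frac\ell{16t^2},$$
and $\ell/\log_2t\to1$ as $\ell\to\infty$. An analysis that uses only the prohibition periods therefore cannot prove a uniform $O(t^{-2})$ bound.

**Example 4.3 (the comparison cannot be reversed).** The benefit of restarting on scalar problems is known [11, 14]. We quantify it for the restart rule of [9], with $K_0$ fixed and $\lambda\to0$.

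Suppose that $K\ge2$ and $p_k>0$ for all $k\le2K$. In this range, $q_k\ge p_k$, $\delta_k>0$, and $p_k$ decreases. The recurrence for $\delta_k$ and Lemma 2.1 give
$$\pi_k\delta_k=\sum_{j=1}^k\pi_jq_j\gtrsim K^4p_K,\qquad K\le k\le2K.$$
Hence $p_K>\lambda\sum_{k=K+1}^{2K}\delta_k\gtrsim\lambda K^2p_K$, which forces $K\lesssim\lambda^{-1/2}$. So there is a first index $k^*$ with $p_{k^*}\le0$, and $k^*\lesssim\lambda^{-1/2}$. Lemma 2.2 gives $k^*\ge\lambda^{-1/2}$, which exceeds $K_0$ for small $\lambda$.

Up to the first restart, the quantity in the gradient test equals $-\lambda^2q_k\delta_k$. It is negative for $k<k^*$ and nonnegative for $k=k^*$. The first restart thus occurs at $k^*$, and
$$0<x^{k^*}=p_{k^*-1}\le\lambda\delta_{k^*}\le\lambda k^*\lesssim\lambda^{1/2}.$$
Since $|p_k|\le1$, later iterates are no larger in absolute value. Therefore $f(x^t)-f^*\lesssim\lambda^2$ for all $t\ge k^*$.

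On the other hand, apply (3.4) with $N=\lceil\lambda^{-2/3}\rceil$. For small $\lambda$, it gives an index $k\ge N$ with $f(\hat x^k)-f^*\gtrsim\lambda^{3/2}$. For $\varepsilon=\lambda^{7/4}$ and all small $\lambda$, we conclude that
$$\mathcal N(\varepsilon)\lesssim\lambda^{-1/2},\qquad\widehat{\mathcal N}(\varepsilon)\ge\lambda^{-2/3}.$$
The ratio $\widehat{\mathcal N}(\varepsilon)/\mathcal N(\varepsilon)$ is therefore unbounded.

## 5. Conclusions

We have shown that the accelerated Jacobi-type method with adaptive restart has exact worst-case order $t^{-2}$ on consistent SPSD systems. This holds for the gradient and function tests, with any prohibition periods or none. On each individual system, restarting increases the number of iterations needed to stay within a tolerance by at most an absolute factor, and on some systems it reduces that number by an arbitrarily large factor. These results answer the question in [9] about better convergence properties of the restarted scheme.

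We do not claim that the constants $3/8$ and $18$ are optimal, and we have not evaluated the constant in Theorem 3.4. The proofs rely on the quadratic form of the objective and give no corresponding statement for general convex functions.
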